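# Bayesian Persuasion with Externalities: Tight Bounds in the Coalition Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We study persuasion with externalities in the model of Shaki, Gan and Kraus, where agents are grouped into types and up to $d$ of them may deviate together. Fix the numbers $k$ of types and $m$ of actions, put $r=k(m-1)$, and let $L$ be the length of the input, with utilities given as tables. We compute optimal public policies in time $2^{O(d^r)}L^{O(1)}$ and optimal semi-private policies in time $2^{O(d^r\log d)}L^{O(1)}$. Under the Exponential Time Hypothesis, both exponents are optimal up to constant factors whenever $r\ge2$. The semi-private bounds extend to private persuasion if agents judge a deviation by its net effect on the action profile, as they do in the earlier linear program. Under the model's stated definition of stability, however, private persuasion is NP-complete for $d=2$ (with one world, one type and 21 actions) and EXP-complete for every fixed $d\ge3$ (with four types and 41 actions).

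## 1 Introduction

In Bayesian persuasion (Kamenica and Gentzkow 2011), a principal who sees the state of the world commits to a way of disclosing it, in order to steer the actions of others. If the agents' utilities depend on each other's actions, she must also coordinate them, and guard against groups that abandon her recommendations together.

Shaki, Gan and Kraus (2025a), henceforth SGK, study this problem for agents grouped into types. Their main theorem states that optimal public, semi-private and private policies can be computed in polynomial time when the numbers $k$ of types and $m$ of actions and the coalition size $d$ are all constant. They also prove NP-hardness when $d$ is part of the input. This leaves the dependence on $d$ open. In particular, outside the public case, the degree of their polynomial in the number $n$ of agents grows with $d$.

### Contributions and Technical Novelties

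Throughout, $k$ and $m\ge2$ are fixed and $r=k(m-1)$. The table omits factors polynomial in the input length $L$. Its middle column comes from counting the signals in the linear programs (LPs) of SGK.

| Setting | SGK | This paper |
|---|---|---|
| Public | $2^{O(d^{mr})}$ | $2^{O(d^r)}$ |
| Semi-private | $n^{O(d^{mr+1})}$ | $2^{O(d^r\log d)}$ |
| Private, profile-stable (Definition 2) | $n^{O(d^{mr+1})}$ | $2^{O(d^r\log d)}$ |

- **Faster algorithms.** All three problems are fixed-parameter tractable in $d$. Public persuasion remains polynomial up to $d=O((\log L)^{1/r})$, and the other two up to $d=O((\log L/\log\log L)^{1/r})$.

- **Matching lower bounds.** Under the Exponential Time Hypothesis (ETH), no exponent in the last column can be reduced by more than a constant factor, for any $k,m$ with $r\ge2$. This excludes only the case of one type with two actions. In particular, the factor $\log d$ is an unavoidable cost of giving agents different beliefs.

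- **The complexity of private persuasion.** SGK define stability through coalitions of named agents, but their private LP uses only the number of agents who switch between actions. The two notions differ for $d\ge2$. Under the definition, we prove NP-completeness for $d=2$ and EXP-completeness for each fixed $d\ge3$, with constant numbers of types and actions. So the private part of their theorem fails under that definition, and the third row of the table is a corrected and stronger version of it.

Two ideas give the algorithms. We index deviations by their net effect, which has only $r$ degrees of freedom. We also build a joint signal one agent at a time while remembering only truncated counts, so that all joint signals fit into one network flow. The semi-private and private lower bounds use a common device: an agent obeys only if his signal is also sent in other situations, and those situations determine which coalitions he would join.

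### Motivating Examples

Consider SGK's drug-approval committee, with senior and junior members who vote for or against a drug. Here $r=2$. For semi-private persuasion, their bound is $n^{O(d^5)}$ and ours is $2^{O(d^2\log d)}$, up to polynomial factors.

The two notions of private stability both arise with a navigation app. A driver who hears that three cars will leave the highway needs only a belief about total traffic. A driver who plans a detour with a particular colleague also needs a belief about the route that colleague was given.

### Related Work

The closest work is SGK. We reuse their representative joint actions and their lottery over agents of the same type, and our labels are a variant of their blocking profiles. Shaki, Gan and Kraus (2025b) study persuasion in stable matching. They obtain polynomial algorithms for few types and NP-hardness of private persuasion for few worlds.

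For persuasion without externalities, see Arieli and Babichenko (2019) and Xu (2020). Zhou, Nguyen and Xu (2022) treat singleton congestion games. Liu, Farina and Ozdaglar (2026) minimize coalitional gains in games without a hidden state, and obtain tight bounds in terms of treewidth.

Symmetrization was used for correlated equilibria by Papadimitriou and Roughgarden (2008). Writing a dynamic program as a flow is standard (Martin, Rardin and Campbell 1990). The factor $\log d$ in our lower bound comes from detecting matrices (Lindström 1965), following their use by Bonamy et al. (2019) and by Knop, Pilipczuk and Wrochna (2020).

## 2 The Problem

An instance has a set $\Omega$ of worlds with a full-support prior $\mu$, a set $N=\{1,\dots,n\}$ of agents partitioned into $k$ types, a set $A$ of $m$ actions, and a bound $d$. The *profile* $\rho_{\mathbf a}$ of a joint action $\mathbf a\in A^n$ records the number $\rho_{\mathbf a}(T,a)$ of agents of each *subtype* $(T,a)$, that is, of type $T$ and playing $a$. For each profile $\rho$ we fix a representative joint action $\bar{\mathbf a}_\rho$.

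In world $\omega$, an agent $i$ of type $T$ receives $u_i(\mathbf a\mid\omega)=u_T(a_i,\rho_{\mathbf a}\mid\omega)$, and the principal receives $u_0(\rho_{\mathbf a}\mid\omega)$. Utilities are given as tables of rationals. Thus $n$ and the number of pairs $(\omega,\rho)$ are at most $L$.

### The Principal's Policy

In each world, a policy draws a signal $s=(\mathbf a,\mathbf g)$ from a finite set. Here $\mathbf a$ is the recommendation and $\mathbf g=(g_i)_{i\in N}$ is additional information. Agent $i$ has the *observation* $s_i$, which is

- $(\mathbf a,\mathbf g)$ in public persuasion,
- $(\mathbf a,g_i)$ in semi-private persuasion, and
- $(a_i,g_i)$ in private persuasion.

We describe policies by the joint probabilities $\mathbb P(\omega,s)$. The *value* of a policy is $\mathbb E[u_0]$.

### Agents' Beliefs and Stability

A *deviation* $(N',\mathbf a')$ consists of a coalition $N'$ with $1\le|N'|\le d$ and an action $a'_i$ for each member. Write $\mathbf a\oplus\mathbf a'$ for the result of substituting these actions into $\mathbf a$. In conditional expectations, $\tilde{\mathbf a}$ denotes the random recommendation.

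**Definition 1 (Stability; SGK).** A signal $s$ is *unstable* if there is a deviation such that every member $i$ has
$$\mathbb E\big[u_i(\tilde{\mathbf a}\oplus\mathbf a'\mid\omega)-u_i(\tilde{\mathbf a}\mid\omega)\ \big|\ s_i\big]>0 .$$
A policy is *stable* if no signal of positive probability is unstable.

The *shift* of a deviation at $\mathbf a$ is $\Delta=\rho_{\mathbf a\oplus\mathbf a'}-\rho_{\mathbf a}$. Put
$$\gamma_{T,a}^{\Delta,b}(\rho,\omega)=u_T(b,\rho+\Delta\mid\omega)-u_T(a,\rho\mid\omega),$$
and let this be $0$ if either table entry does not exist.

**Definition 2 (Profile stability).** A signal $s=(\mathbf a,\mathbf g)$ is *profile-unstable* if there is a deviation, with shift $\Delta$ at $\mathbf a$, such that every member $i$, of type $T$ say, has
$$\mathbb E\big[\gamma_{T,a_i}^{\Delta,a'_i}(\rho_{\tilde{\mathbf a}},\omega)\ \big|\ s_i\big]>0 .$$
A policy is *profile-stable* if no signal of positive probability is profile-unstable.

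Definition 2 formalizes the condition used in SGK's private LP, which does not specify the case of missing entries. The two definitions agree whenever the agents know $\mathbf a$, and hence in public and semi-private persuasion. They also agree on deviations by one agent.

The task is to compute a stable policy of maximum value, together with that value, or to report that none exists. An output policy may end by applying a uniformly random permutation of the agents within each type. This step is SGK's *lottery*.

## 3 Public Persuasion

### Describing Signals by Labels

Every shift belongs to the set $\mathcal D$ of vectors $\Delta\in\{-d,\dots,d\}^{k\times m}$ with $\sum_a\Delta(T,a)=0$ for all $T$. Note that $|\mathcal D|\le(2d+1)^r$.

A *label* is a set $W\subseteq\mathcal D\times A$. An agent's *true label* is the set of pairs $(\Delta,b)$ for which his expected gain in Definition 2 is positive. A joint action with labels $(W_i)_{i\in N}$ is *safe* if no deviation, with shift $\Delta$ say, has $(\Delta,a'_i)\in W_i$ for all its members. The next lemma is immediate from these definitions.

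**Lemma 3.1.** *A signal is profile-stable if and only if its recommendation is safe under the true labels. Safety is preserved by shrinking labels and by permuting agents within types.*

### Computing an Optimal Public Policy

Under a public policy, agents of one subtype have the same true label. Take a variable $x(\omega,\rho,\mathbf W)\ge0$ for each world, profile, and tuple $\mathbf W=(W_{T,a})$ of labels that makes $\bar{\mathbf a}_\rho$ safe. Maximize $\sum x(\omega,\rho,\mathbf W)\,u_0(\rho\mid\omega)$ subject to
$$\sum_{\rho,\mathbf W}x(\omega,\rho,\mathbf W)=\mu(\omega),\qquad
\sum_\omega x(\omega,\rho,\mathbf W)\,\gamma_{T,a}^{\Delta,b}(\rho,\omega)\le0. \tag{1}$$
The first constraint is imposed for all $\omega$. The second is imposed for all $\rho,\mathbf W$, all subtypes present in $\rho$, and all $(\Delta,b)\notin W_{T,a}$.

**Theorem 3.2.** *For fixed $k$ and $m$, an optimal public policy can be computed in time $2^{O(d^r)}L^{O(1)}$.*

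**Theorem 3.3.** *Fix $k$ and $m$ with $r\ge2$. Under ETH, no algorithm decides in time $2^{o(d^r)}L^{O(1)}$ whether some stable public policy has positive value.*

All remaining proofs are in Appendix B.

## 4 Semi-private Persuasion

### Representing Labelings by Tallies

Agents of one subtype may now have different labels, so there are too many labelings to list. We summarize a labeling as follows. For each $\Delta\in\mathcal D$, subtype $(T,a)$ and set $B\subseteq A$, count the agents of that subtype with $\{b:(\Delta,b)\in W_i\}=B$, and truncate the count at $d$. The vector of these numbers is the *tally*.

**Lemma 4.1.** *There are $(d+1)^{O(d^r)}$ tallies. Safety depends only on the tally, and can be decided from it in time $d^{O(1)}$. The tally of agents $1,\dots,i$ is determined by the tally of agents $1,\dots,i-1$ and the subtype and label of $i$.*

Safe labelings are therefore paths in a layered graph whose width does not depend on $n$. The incentive constraints depend only on the expected number of agents carrying each label, which is linear in a flow on this graph. Appendix A.1 gives the LP.

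**Theorem 4.2.** *For fixed $k$ and $m$, an optimal semi-private policy can be computed in time $2^{O(d^r\log d)}L^{O(1)}$.*

Each entry of a tally holds about $\log d$ bits. The next theorem shows that this cost cannot be avoided.

**Theorem 4.3.** *Fix $k$ and $m$ with $r\ge2$. Under ETH, no algorithm decides in time $2^{o(d^r\log d)}L^{O(1)}$ whether some stable semi-private policy has positive value.*

## 5 Private Persuasion

### Profile-Stable Policies

**Theorem 5.1.** *Theorems 4.2 and 4.3 also hold for profile-stable private policies.*

For $d=1$ the two definitions agree, so this includes SGK's polynomial-time result for unilateral deviations.

### Stable Policies

Under Definition 1, an agent may be willing to deviate with one partner but not with another of the same subtype. The lottery erases this distinction and can destroy stability; Appendix B.3 gives an example. The loss cannot be repaired by a different algorithm. Let PRIVATE VALUE be the problem of deciding, given an instance and a rational $\theta$, whether some stable private policy has value at least $\theta$.

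**Theorem 5.2.** *For $d=2$ and fixed $k,m$, PRIVATE VALUE is in NP. It is NP-hard with one world, one type and 21 actions.*

**Theorem 5.3.** *For fixed $d\ge3$ and fixed $k,m$, PRIVATE VALUE is in EXP. For every fixed $d\ge3$, it is EXP-hard with four types and 41 actions.*

With $d=2$, a signal in effect colors the other agents, and only polynomially many colorings exist up to symmetry. With $d=3$, it colors pairs of agents and can store a machine configuration. Since $\mathrm P\ne\mathrm{EXP}$, Theorem 5.3 unconditionally rules out computing the optimal value in polynomial time.

## 6 Conclusion

For fixed numbers of types and actions with $r\ge2$, we determined under ETH how the cost of public, semi-private and profile-stable private persuasion grows with the coalition size. Under the original definition, private persuasion passes from P to NP-complete to EXP-complete as $d$ goes from one to three, given sufficiently many types and actions. We have not proved lower bounds for $r=1$, nor tried to minimize the numbers of types and actions in Theorems 5.2 and 5.3.

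## A Omitted Formulations

### A.1 The Flow LP

For each profile $\rho$, let $G_\rho$ have a node $(i,c)$ for every $0\le i\le n$ and tally $c$. For each label $W$, there is an arc from $(i-1,c)$ to $(i,c')$. Here $c'$ is obtained from $c$ by adding agent $i$, with his action in $\bar{\mathbf a}_\rho$ and the label $W$. The source is $(0,\mathbf 0)$, and the sinks are the nodes $(n,c)$ with $c$ safe. By Lemma 4.1, source–sink paths correspond to safe labelings of $\bar{\mathbf a}_\rho$.

For each pair $(\omega,\rho)$, the LP has a nonnegative source–sink flow in $G_\rho$, of value $x(\omega,\rho)$. We require $\sum_\rho x(\omega,\rho)=\mu(\omega)$ and maximize $\sum x(\omega,\rho)u_0(\rho\mid\omega)$.

Let $y(\omega,\rho,T,a,W)$ be the total flow on arcs that add an agent of subtype $(T,a)$ with label $W$. For all $T,a,W$ and $(\Delta,b)\notin W$, the semi-private LP imposes
$$\sum_\omega y(\omega,\rho,T,a,W)\,\gamma_{T,a}^{\Delta,b}(\rho,\omega)\le0\quad\text{for every }\rho. \tag{2}$$
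The profile-stable private LP instead imposes
$$\sum_{\omega,\rho} y(\omega,\rho,T,a,W)\,\gamma_{T,a}^{\Delta,b}(\rho,\omega)\le0. \tag{3}$$

### A.2 The LP for Stable Private Policies

A *named label* of agent $i$ is a set of deviations whose coalitions contain $i$. Call $z=(\mathbf a,(W_i)_i)$ safe if no deviation lies in the named labels of all its members.

Take variables $x(\omega,z)\ge0$ for safe $z$, require $\sum_z x(\omega,z)=\mu(\omega)$, and maximize the principal's expected utility. For each agent $i$, action $a$, named label $W$, and deviation $(N',\mathbf a')\notin W$ with $i\in N'$, impose
$$\sum_\omega\ \sum_{z:\,a_i=a,\,W_i=W}x(\omega,z)\big(u_i(\mathbf a\oplus\mathbf a'\mid\omega)-u_i(\mathbf a\mid\omega)\big)\le0. \tag{4}$$

## B Omitted Proofs

### B.1 Proofs in Section 3

**Proof of Theorem 3.2.** Given a stable policy, let $x(\omega,\rho,\mathbf W)$ be the probability that the world is $\omega$, the profile is $\rho$, and the true labels are $\mathbf W$. Absent subtypes get the empty label. By Lemma 3.1, only safe tuples occur. The inequality in (1) is a nonnegative combination of expected gains for a pair outside the true label, so it holds.

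Conversely, given a feasible $x$, send $(\bar{\mathbf a}_\rho,\mathbf W)$ in world $\omega$ with joint probability $x(\omega,\rho,\mathbf W)$. By (1), each true label is contained in the announced one, so the policy is stable. Both constructions preserve the value.

There are at most $2^{km^2|\mathcal D|}=2^{O(d^r)}$ tuples $\mathbf W$. Safety is tested by trying the at most $(d+1)^{km^2}$ ways of choosing how many agents of each subtype take each action in a deviation. ∎

The ETH lower bounds share one construction, which we call the *frame*.

Number the actions $0,\dots,m-1$. The $r$ subtypes $(T,b)$ with $b\ne0$ are the *slots*, numbered arbitrarily. Identify a profile with the vector $x\in\mathbb N^r$ of slot counts. Let $T_1,T_2$ be the types of slots 1 and 2; they may coincide.

For a parameter $h$, put $d=r(h+1)$ and give each type $n_0>d$ agents. The *targets* are the profiles in $\mathcal X=\{2,\dots,h+1\}^r$. Each target $x$ has two functions $\alpha_x,\beta_x:\Omega\to\mathbb Z$, which are zero unless specified. Let $M$ exceed $1$ and all their absolute values. The prior is uniform, and the utilities are as follows.

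- Action $0$ pays $0$ at the profile $\mathbf 0$ and $-M$ elsewhere.
- At a target $x$, slot 1 pays $\alpha_x(\omega)$, slot 2 pays $\beta_x(\omega)$, and other slots pay $1$.
- At the *rest* profile, where everyone plays action $1$, everyone receives $M$.
- All other utilities of the agents are $0$.
- The principal receives $1$ at the profile $\mathbf 0$ in a distinguished world $\omega_0$, and $0$ otherwise.

**Lemma B.1.** *The following hold in a frame, for every channel and both definitions of stability.*

*(a) Under a stable policy, an agent recommended $0$ is sure that the profile is $\mathbf 0$.*

*(b) Suppose a signal recommends $\mathbf 0$ and all agents are sure of this. It is unstable if and only if, for some target $x$, there are $x_1$ agents of type $T_1$ with $\mathbb E[\alpha_x\mid s_i]>0$ and $x_2$ other agents of type $T_2$ with $\mathbb E[\beta_x\mid s_i]>0$.*

*(c) Suppose finitely many pairs $(\omega,s)$, all recommending $\mathbf 0$, have positive weights under which these signals are stable. Then the weights can be scaled and completed to a stable policy.*

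*Proof.* (a) A unilateral switch from $0$ to $1$ gains nothing at $\mathbf 0$ and gains a positive amount at every other profile.

(b) A member who stays at $0$ does not gain, and the rest profile is more than $d$ switches away. So a profitable deviation must reach a target. Every target needs at most $d$ agents, and any agents of the right types are willing to fill slots $3,\dots,r$.

(c) Scale the weights to fit under the prior, and recommend the rest profile with the remaining probability. Agents can tell this recommendation apart from the others, and it gives them the maximum utility. ∎

**Proof of Theorem 3.3.** Under ETH, 3SAT with $q$ variables and clauses in total cannot be solved in time $2^{o(q)}$ (Impagliazzo, Paturi and Zane 2001). Take the least $h$ with $h^r\ge q$, and put $n_0=d+1$. The worlds are $\omega_0$ and one world for each literal. Write $\mathbf 1_\omega$ for the indicator of a world.

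Give each variable $z$ its own target, with $\alpha=\mathbf 1_z$ and $\beta=\mathbf 1_{\neg z}$. Give each clause $C$ its own target, with $\alpha=\beta=\mathbf 1_{\omega_0}-\sum_{\ell\in C}\mathbf 1_\ell$. By Lemma B.1(b), a public signal that recommends $\mathbf 0$ with posterior $p$ is stable exactly when
$$p(z)\,p(\neg z)=0\ \text{ for all }z,\qquad p(\omega_0)\le\sum_{\ell\in C}p(\ell)\ \text{ for all }C.$$

Positive value requires such a signal with $p(\omega_0)>0$. The literals in its support are then consistent and satisfy every clause. Conversely, given a satisfying assignment, send one signal with equal weight in $\omega_0$ and in the worlds of the true literals, and apply Lemma B.1(c). Since $L=q^{O(1)}$ and $d^r=O(q)$, the theorem follows. ∎

### B.2 Proofs in Section 4

**Proof of Lemma 4.1.** A tally has $km2^m|\mathcal D|$ entries in $\{0,\dots,d\}$, and the update rule is clear. Fix a shift $\Delta$. Whether the labels allow a deviation with this shift depends only on how many agents of each class $(T,a,B)$ it sends to each $b\in B$. It uses at most $d$ agents of any class, so truncation loses nothing. There are at most $(d+1)^{km^22^m}$ choices of these numbers to try for each $\Delta$. ∎

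**Proof of Theorem 4.2 and of the upper bound in Theorem 5.1.** The LP of Appendix A.1 has size $2^{O(d^r\log d)}L^{O(1)}$. We show that its feasible solutions and the profile-stable policies attain the same values.

*From policies to flows.* For each pair $(\omega,s)$, attach the true labels $W_i$ and permute agents within types so that the recommendation becomes its representative. By Lemma 3.1, this gives a source–sink path. Route $\mathbb P(\omega,s)$ along it. Then
$$y(\omega,\rho,T,a,W)=\sum_{i\in T}\mathbb P(\omega,\ \rho_{\tilde{\mathbf a}}=\rho,\ \tilde a_i=a,\ W_i=W). \tag{5}$$
In the semi-private case, the observation $s_i$ determines $\rho_{\tilde{\mathbf a}}$, $\tilde a_i$ and $W_i$. In the private case, it determines $\tilde a_i$ and $W_i$. So the left side of (2), respectively (3), is a nonnegative combination of expected gains for a pair outside the true label. The constraints therefore hold.

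*From flows to policies.* Decompose each flow into paths, using at most one path per arc. In world $\omega$, choose a path with probability equal to its weight divided by $\mu(\omega)$. Apply the lottery to the labeled joint action it describes, and send each agent his label as $g_i$.

Equation (5) now holds for the labels sent. The policy is invariant under permutations within types. Hence, for $i\in T$, the private case has
$$\mathbb P\big(\omega,\ \rho_{\tilde{\mathbf a}}=\rho,\ s_i=(a,W)\big)=y(\omega,\rho,T,a,W)/|T| .$$
In the semi-private case, let $K_\rho$ be the number of joint actions with profile $\rho$. If $\rho_{\mathbf a}=\rho$ and $a_i=a$, then
$$\mathbb P\big(\omega,\ s_i=(\mathbf a,W)\big)=y(\omega,\rho,T,a,W)\big/\big(K_\rho\,\rho(T,a)\big).$$
Thus (3), respectively (2), says that each true label is contained in the label sent. Lemma 3.1 gives profile stability. Both constructions preserve the value. ∎

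For the lower bound we use two known facts. In three-dimensional matching (3DM), we are given triples over three parts of size $q$, with one element from each part. We ask for a *perfect matching*, that is, $q$ triples covering every element once.

1. Under ETH, 3DM cannot be solved in time $2^{o(q)}$. This follows from the bound for 3SAT above, because the textbook reduction (Papadimitriou 1994, Chapter 9) creates $O(1)$ elements per literal occurrence.

2. For every $s\ge2$, one can compute in polynomial time a family of $O(s/\log s)$ subsets of $\{1,\dots,s\}$ with the following property. If $u\in\mathbb N^s$ satisfies $u(S):=\sum_{v\in S}u_v=|S|$ for every set $S$ in the family, then $u$ is the all-ones vector. This is a special case of Lemma 7 in the arXiv version of Knop, Pilipczuk and Wrochna (2020).

**Proof of Theorem 4.3 and of the lower bound in Theorem 5.1.** Give each target $x$ the *capacity* $\operatorname{cap}(x)=x_1-1$. Let $\mathcal F$ be a nonempty family of subsets of $\mathcal X$. A *packing* is a list $F_1,\dots,F_{n_0}$ of members of $\mathcal F$, with repetition allowed, in which each target occurs at most as often as its capacity.

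*Step 1: from packing to persuasion.* Use the worlds $\omega_0$ and $\omega_F$ for $F\in\mathcal F$, and let $K=|\Omega|$. For every target $x$, put
$$\beta_x=\mathbf 1_{\omega_0},\qquad \alpha_x(\omega_0)=K,\qquad
\alpha_x(\omega_F)=\begin{cases}K&x\in F,\\-1&x\notin F.\end{cases}$$
We claim that, in both settings, a stable policy of positive value exists if and only if a packing exists.

Suppose a stable policy recommends $\mathbf 0$ in $\omega_0$ through some signal. By Lemma B.1(a), all agents are sure of the profile. All of them give $\omega_0$ positive probability, so all have $\mathbb E[\beta_x\mid s_i]>0$.

For each agent $i$ of type $T_1$, take a most likely world under his posterior. Its probability $p$ is at least $1/K$. If this world is $\omega_F$, put $F_i=F$; if it is $\omega_0$, choose $F_i$ arbitrarily. For $x\in F_i$ we have $\mathbb E[\alpha_x\mid s_i]\ge Kp-(1-p)>0$. By Lemma B.1(b), no target $x$ lies in $x_1$ of the sets $F_i$. So they form a packing.

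Conversely, index a packing by the agents of type $T_1$. Use the following signals, all recommending $\mathbf 0$.

- In $\omega_0$, with weight $1$, every agent receives the message "?".
- For each $i\in T_1$, in $\omega_{F_i}$ and with weight $K$, agent $i$ receives "?" and all others receive "!".

After "?", agent $i\in T_1$ has positive expected $\alpha_x$ exactly when $x\in F_i$. So the first signal is stable. In each other signal, only one agent gives $\omega_0$ positive probability, whereas every target has $x_2\ge2$. So these signals are stable too. Lemma B.1(c) completes the claim.

*Step 2: from 3DM to packing.* Assume $q$ is large. Let $h$ be least with $h^r\log_2h\ge Cq$, where $C$ is a large constant. Then $h=O(\sqrt q)$ and $d^r\log d=O(q)$. Each capacity in $\{1,\dots,h\}$ belongs to exactly $h^{r-1}\ge h$ targets. We select three disjoint groups of targets.

- Take targets $z_1,\dots,z_h$ of capacity $1$.

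- Take a set $\mathcal Z$ of targets with capacities in $[2,h/2]$ whose total capacity lies in $[q,q+h]$. This is possible because the available capacity is $\Omega(h^{r+1})$. Add disjoint triples on new elements to the 3DM instance until $q$ equals this total. This at most doubles $q$.

- Split each part into blocks of size $s=\lfloor h/2\rfloor$ and fewer than $s$ singleton blocks. For each block of size $s$, list the sets from Fact 2 and their complements in the block. List each singleton block as well. The list has $O(q/\log h)+3s\le h^r/2$ sets if $C$ is large enough. Give each listed set $S$ its own target $x_S$, of capacity greater than $h/2$.

Put $n_0=q+h$, which exceeds $d$. The family $\mathcal F$ consists of the sets
$$F_{e,z}=\{z\}\cup\{x_S:S\text{ meets }e\}\qquad(e\text{ a triple},\ z\in\mathcal Z),$$
$$P_j=\{z_j\}\cup\{x_S: j\le\operatorname{cap}(x_S)-|S|\}\qquad(1\le j\le h).$$

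Every member contains exactly one target of $\mathcal Z\cup\{z_1,\dots,z_h\}$, and these targets have total capacity $n_0$. So a packing uses each $P_j$ once, together with $q$ sets $F_{e,z}$.

Let $u_v$ count the chosen triples that contain the element $v$. A listed set lies in one part, so each triple meets it at most once. The capacity constraint at $x_S$ therefore reads $u(S)\le|S|$. Using complements, every block $B$ has $u(B)\le|B|$. Since $u$ sums to $q$ on each part, all these inequalities are equalities. By Fact 2, $u$ is the all-ones vector, so the triples form a perfect matching.

Conversely, a perfect matching gives a packing: take every $P_j$, and distribute the triples over $\mathcal Z$ according to the capacities. Since $L=q^{O(1)}$ and $d^r\log d=O(q)$, Fact 1 finishes the proof. ∎

### B.3 Proofs in Section 5

**Proof of membership in Theorems 5.2 and 5.3.** Given a stable policy, label each agent with the deviations from which he expects to gain. The resulting distribution is supported on safe $z$ and satisfies (4). Conversely, given a feasible solution of the LP in Appendix A.2, send $(a_i,W_i)$ to agent $i$. By (4), he gains only from deviations in $W_i$, so the policy is stable. Hence this LP computes the optimal value.

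For fixed $d$ there are polynomially many deviations, so the LP has size $2^{L^{O(1)}}$. This proves membership in EXP.

Now let $d=2$. Permutations within types act on the variables and on the constraints (4), and they preserve the objective. Replace each orbit of constraints by its sum. This does not change the optimum, because averaging a solution of the new LP over all permutations gives a solution of the old one.

A named label of $i$ consists of a set of unilateral deviations and a set $W^j\subseteq A^2$ for each partner $j$. The orbit of a constraint is determined by:

- the type of $i$, the action $a$, and the unilateral part of $W$;
- the number of partners $j$ with each type and each value of $W^j$;
- the actions $\mathbf a'$ and, if $N'=\{i,j\}$, the type of $j$ and the set $W^j$.

So there are polynomially many orbits, and a basic optimal solution of the new LP has polynomial support. Guess this support, check that its members are safe, and solve the restricted LP. This proves membership in NP. ∎

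**Proof of hardness in Theorem 5.2.** Take a 3DM instance $E\subseteq\{0,\dots,q-1\}^3$ with $q\ge15$. For $e\in E$, define
$$\hat e=\Big(e_1,\ e_2,\ e_3,\ \sum_{t=1}^32^t(e_t\bmod2)\Big),\qquad c(e)=3q^2-e_1^2-e_2^2-e_3^2>0 .$$
For distinct triples, the vectors $\hat e$ differ by at least $2$ in some coordinate. Indeed, either all three parities agree or the fourth coordinates differ. Hence a vector $\hat e-\kappa$, with $\kappa\in\{0,1\}^4$, determines both $e$ and $\kappa$. Put $Q=\sum_{j=0}^{q-1}j^2$ and $B=3q^3-3Q$.

There is one world, and there are $q$ agents of one type. The actions are $*$, the sixteen *colors* $\kappa\in\{0,1\}^4$, and $b_0,\dots,b_3$. A joint action is *full* if everyone plays $*$. It is an *$e$-decoy for $i$* if $i$ plays $*$ and the others play colors that sum to $\hat e$.

The principal receives $1$ at the full joint action and $0$ otherwise. The agents receive $0$ except in these cases.

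- A color pays $1$ at a decoy.
- Action $b_0$ pays $1$ if one agent plays it and all others play $*$. It pays $-1/c(e)$ if one agent plays it and all others play colors that sum to $\hat e$.
- For $t\in\{1,2,3\}$, action $b_t$ pays $1$ if two agents play it and all others play colors that sum to $\hat e-\kappa$, for some $e\in E$ and some $\kappa$ with $\kappa_t=1$.

We show that value $1/(B+1)$ is attainable if and only if $E$ has a perfect matching.

*Suppose $e^1,\dots,e^q$ is a perfect matching.* Then $\sum_ic(e^i)=B$. Form an $e^i$-decoy for each agent $i$ as follows. For $t\le3$, agent $j$ has bit $t$ equal to $1$ exactly when $e^j_t<e^i_t$. The fourth bit is $1$ for any $\hat e^i_4\le14$ of the other agents. Recommend the full joint action with probability $1/(B+1)$ and the decoy for $i$ with probability $c(e^i)/(B+1)$. Send no other information.

An agent recommended a color already has the maximum utility. So all members of a profitable coalition are recommended $*$. None of them chooses $*$, which pays $0$. In each situation that a member considers possible, the deviation then leaves either no agent or at least $q-2$ agents at $*$. So colors pay $0$ as well.

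For a single agent $i$, the expected gain from $b_0$ is proportional to $1-c(e^i)/c(e^i)=0$, and the other $b_t$ pay nothing. A pair $\{i,j\}$ can gain only by choosing the same $b_t$ with $t\ge1$. Then $i$ gains only if $e_t^j<e_t^i$, and $j$ gains only if $e_t^i<e_t^j$. So the policy is stable.

*Suppose a stable policy has value $p\ge1/(B+1)$.* Consider an observation $s_i$ that occurs with the full joint action. Since $i$ does not gain from $b_0$,
$$\mathbb P(s_i,\text{full})\le\sum_e\mathbb P(s_i,\ e\text{-decoy for }i)/c(e).$$
Among the decoys for $i$ that occur with $s_i$, fix one whose triple $e(s_i)$ minimizes $c$. Then
$$\mathbb P(s_i,\text{decoy for }i)\ge c(e(s_i))\,\mathbb P(s_i,\text{full}).$$
Decoys for different agents are disjoint events. Summing over $i$ and $s_i$ gives
$$Bp\ \ge\ 1-p\ \ge\ p\;\mathbb E\Big[\sum_ic(e(s_i))\ \Big|\ \text{full}\Big].$$
So in some full signal, the triples $e^i=e(s_i)$ satisfy $\sum_ic(e^i)\le B$. Equivalently,
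$$\sum_{t=1}^3\sum_i(e^i_t)^2\ge3Q. \tag{6}$$

Fix $t\le3$. Draw an arc $i\to j$ if $j$ has bit $t$ equal to $1$ in the decoy fixed for $s_i$. Then $i$ has outdegree $e^i_t$. The action $b_t$ never pays a negative amount, so an arc $i\to j$ implies that $i$ gains when $\{i,j\}$ deviates to $b_t$. By stability, no two arcs are opposite.

It follows that, among any three agents, at most one points to both others. The usual count of transitive triples (Kendall and Babington Smith 1940) gives
$$\sum_i(e^i_t)^2=2\sum_i\binom{e^i_t}{2}+\sum_ie^i_t\le2\binom q3+\binom q2=Q .$$
By (6), equality holds for every $t$. Each of the three digraphs is thus a tournament with no cyclic triangle, so its outdegrees are $0,\dots,q-1$. Hence $e^1,\dots,e^q$ is a perfect matching. ∎

*Example.* Apply the lottery to the stable policy in this proof. An agent recommended $*$ now considers it possible, for every partner, that the partner has first bit $1$ in a decoy. So at the full joint action every pair gains from $b_1$. The lottery thus fails to preserve stability, a property on which SGK's private analysis relies.

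**Proof of hardness in Theorem 5.3.**

*A token game.* There are $\ell\ge2$ tokens with values in $\{0,\dots,R\}$, where $\ell$ and $R\ge1$ are given in unary. There are two lists $\mathcal R_1,\mathcal R_2$ of rules $(p_1,p_2)\to(p_1',p_2')$. A rule takes two tokens with values $p_1,p_2$ and changes these values to $p_1',p_2'$. A configuration is *initial* if one token has value $1$ and the others have value $0$. The game is *won* if some set $\mathcal C$ of configurations contains an initial one and has this property: for each $c\in\mathcal C$ and each $h\in\{1,2\}$, some rule of $\mathcal R_h$ takes $c$ into $\mathcal C$.

Deciding whether the game is won is EXP-hard. We adapt the standard simulation of machines by tokens (Jones, Landweber and Lien 1977). Every language in EXP is decided by an alternating machine that uses polynomial space $S$, halts on all branches, and has two moves, possibly equal, at each nonhalting step (Chandra, Kozen and Stockmeyer 1981).

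Use $S+1$ tokens. Their values encode a blank $0$, counters $1,\dots,S$, pairs [position, symbol], and pairs [state, position]. Both lists contain the setup rules $(j,0)\to(j+1,[j,\text{initial symbol at }j])$ for $1\le j\le S$, where $S+1$ stands for [start state, $1$].

A move of the machine is a rule on the state token and the token of the scanned position. Existential moves go into both lists. The two moves of a universal step go into different lists. Accepting states have identity rules in both lists, and rejecting states have no rules. By induction on the remaining running time, the game is won exactly when the machine accepts.

*Agents and worlds.* There are two *registers* $\mathsf P,\mathsf Q$, each forming its own type. The other two types are $\ell$ *cells* and $R$ *rulers*. The 21 *ordinary* actions are $*$, two bits $\mathsf 0,\mathsf 1$, two roles $\mathsf r_1,\mathsf r_2$, and the sixteen vectors $z\in\{0,1\}^{\{\mathsf P,\mathsf Q\}\times\{1,2\}}$. There is also an *exit* action, and one action for each of 19 *tests* listed below. The prior is uniform. Each world has one *proper* profile, made of ordinary actions.

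The *main worlds* are $\omega_0$ and the triples $(\tau,h,Y)$, with $h\in\{1,2\}$, $\tau\in\mathcal R_h$ and $Y$ a register. Each specifies numbers $p_{Y',t}$ for both registers $Y'$ and $t\in\{1,2\}$.

- In $(\tau,h,Y)$, register $Y$ is the *source* and the other is the *destination*. The source's two numbers are the left side of $\tau$, and the destination's are the right side.
- In $\omega_0$, the destination is $\mathsf P$ and there is no source. Both registers have the numbers $(1,0)$.

The proper profile of a main world is that of the following joint action. Both registers play $*$. Ruler number $l$ plays the vector with $z_{Y',t}=1$ exactly when $l\le p_{Y',t}$. One cell plays $\mathsf r_1$ and one plays $\mathsf r_2$. The other cells play $*$, except in $\omega_0$, where they play $\mathsf r_2$.

The *decoy worlds* are $(Y,p)$ and $(\mathrm{cell},p)$, for registers $Y$ and $0\le p\le R$. In the proper profile of each, $p$ rulers play $\mathsf 1$. In $(Y,p)$, register $Y$ plays $*$ and one cell plays $\mathsf 1$. In $(\mathrm{cell},p)$, one cell plays $*$. All remaining agents play $\mathsf 0$.

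*Utilities.* The principal receives $1$ at the proper profile in $\omega_0$, and $0$ otherwise. An ordinary action pays $0$ at the proper profile of the current world and $-1$ elsewhere. Exit always pays $0$.

Each test has at most three participating types. Its action pays $0$ unless the profile is obtained from the proper one by moving exactly one agent of each participating type to this action. In that case, the world and the profile determine which action each participant *left*, and the payments are as follows. Below, $Y$ ranges over registers, $\epsilon$ over bits, and $t,h$ over $\{1,2\}$. Unlisted payments are $0$.

1. *A cell.* If he left $*$, he receives $1$ in main worlds and $-1$ in decoy worlds.

2. *For each $Y$: register $Y$ and a cell.* Both receive $1$ in main worlds. The register receives $-1$ in the worlds $(Y,p)$ if the cell left $\mathsf 1$.

3. *For each $Y,\epsilon$: register $Y$, a cell and a ruler.* The register receives $1$ in the worlds $(Y,p)$ if the cell left $\mathsf 1$ and the ruler left $\epsilon$. The cell receives $1$ in the worlds $(\mathrm{cell},p)$ if he left $*$ and the ruler left $1-\epsilon$. The ruler receives $1$ in main worlds.

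4. *For each $Y,\epsilon,t$: register $Y$, a cell and a ruler.* The register is paid as in test 3. The cell receives $1$ if he left $\mathsf r_t$. The ruler receives $1$ if he left a vector with $z_{Y,t}=1-\epsilon$.

5. *For each $Y,h$: register $Y$.* He receives $1$ in main worlds with destination $Y$, and $-3$ in the worlds $(\tau,h,Y)$.

This gives $1+2+4+8+4=19$ tests and 41 actions. The tables have polynomial size. Put $\theta=1/(3(3\ell+1)|\Omega|)$. We show that a stable policy of positive value exists only if the game is won, and that value $\theta$ is attainable if it is won.

*Suppose a stable policy has positive value.* An agent recommended an ordinary action does not gain by exiting, so he is sure that the profile is proper. His gain from a test is therefore the posterior expectation of the listed payment. A *main event* is a pair $(\omega,s)$ of positive probability with $\omega$ a main world and $s$ recommending its proper profile.

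Fix a register's observation $s_Y$ that occurs in a main event, and fix a cell $j$. In that event, $j$ gains from test 2, so $Y$ does not. Main worlds contribute positively to $Y$'s gain. Hence $s_Y$ also occurs in some world $(Y,p)$ with a recommendation in which $j$ plays $\mathsf 1$. Fix one such recommendation, and let $S_j(s_Y)$ be the set of rulers who play $\mathsf 1$ in it. Define the configuration
$$c(s_Y)=\big(|S_j(s_Y)|\big)_{j=1}^{\ell}.$$

Likewise, suppose cell $j$ is recommended $*$ in a main event. By test 1, his observation $s_j$ also occurs in some world $(\mathrm{cell},p)$. Fix one such recommendation, and let $S(s_j)$ be the set of rulers who play $\mathsf 1$ in it.

Tests 3 and 4 have nonnegative payments. So in every main event, for each register $Y$ and cell $j$:

- If $j$ is recommended $*$, then $S_j(s_Y)=S(s_j)$.
- If $j$ is recommended $\mathsf r_t$, then $S_j(s_Y)$ is the set of rulers whose recommended vectors have $z_{Y,t}=1$. This set has size $p_{Y,t}$.

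Indeed, suppose a ruler $l$ lies in the symmetric difference of the two sets. Let $\epsilon=1$ if $l\in S_j(s_Y)$, and $\epsilon=0$ otherwise. Then all of $Y,j,l$ gain from test 3 in the first case, or from test 4 in the second, contradicting stability.

Thus, in a main event in world $(\tau,h,Y)$, the destination's configuration arises from the source's by the rule $\tau$. In a main event in $\omega_0$, it is initial.

Let $\mathcal C$ be the set of destinations' configurations over all main events. It contains an initial configuration because the value is positive. By test 5, an observation that a register receives as destination is also received by him as source in a main event of some world $(\tau,h,Y)$, for each $h$. So $\mathcal C$ shows that the game is won.

*Suppose the game is won.* Fix an initial configuration in $\mathcal C$. For each $c\in\mathcal C$ and each $h$, fix an application of a rule of $\mathcal R_h$ that leads into $\mathcal C$. Every finite word $w$ over $\{1,2\}$ then leads from the initial configuration to a configuration $c_w$. Let $Y_w$ be $\mathsf P$ if $|w|$ is even and $\mathsf Q$ otherwise.

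Create a main event of weight $3^{-|w|}$ for each word $w$.

- For the empty word, the world is $\omega_0$ and both registers are told the initial configuration. The cell of value $1$ has role $\mathsf r_1$, and the others have role $\mathsf r_2$.
- For the word $wh$, the world is $(\tau,h,Y_w)$, where $\tau$ is the rule that takes $c_w$ to $c_{wh}$. The source is told $c_w$ and the destination is told $c_{wh}$. The two cells on which $\tau$ acts have the corresponding roles. Every other cell is recommended $*$ and told his value.

Registers are recommended $*$, and rulers are recommended the vectors used to define the proper profile. The weights sum to $3$, and only finitely many distinct signals occur.

For each main event, add the following decoy events, each with the same weight as that main event.

- For each register $Y$, told $c$, and each cell $j$, use the world $(Y,c_j)$. Register $Y$ gets the same observation as in the main event, while cell $j$ and rulers $1,\dots,c_j$ are recommended $\mathsf 1$.
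- For each cell recommended $*$ and told $p$, use the world $(\mathrm{cell},p)$. This cell gets the same observation as in the main event, while rulers $1,\dots,p$ are recommended $\mathsf 1$.

All other agents in these events are recommended $\mathsf 0$, and no further information is sent. The total weight is at most $3(3\ell+1)$. Multiply all weights by $\theta$, and recommend that everyone exit with the remaining probability. This policy has value $\theta$.

It remains to check stability. Every agent has utility $0$, so every member of a profitable coalition must choose a test action. If everyone was recommended to exit, no payment results, since every paying profile contains an ordinary action. Otherwise, a payment results only if the coalition consists of one agent of each participating type of a single test, all choosing that test. This holds for every $d\ge3$. We check the tests in turn.

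- In test 1 the cell's gain is $0$, and in test 2 the register's gain is $0$. In both cases, each main event cancels against its decoy event.

- In test 5 the gain is $0$. The event $w$ contributes $3^{-|w|}$, the event $wh$ contributes $-3\cdot3^{-|w|-1}$, and register $Y_w$ has the same observation in both.

- In tests 3 and 4, a ruler in a decoy event knows that the world is not main and gains nothing. In a main event, let $Y$ be told $c$, and consider a cell $j$ and a ruler $l$. Let $\epsilon^*=1$ if $l\le c_j$, and $\epsilon^*=0$ otherwise. The register gains only if $\epsilon=\epsilon^*$. In test 3, the cell gains only if he is recommended $*$ and $1-\epsilon=\epsilon^*$. In test 4, the cell gains only if he has role $\mathsf r_t$. Then $c_j=p_{Y,t}$, and the ruler gains only if $1-\epsilon=\epsilon^*$. So the three never all gain.

The policy is therefore stable. ∎
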